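\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\SP}{\mathrm{SPDHG}}
\newcommand{\PD}{\mathrm{PDHG}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the instance-wise rate of stochastic primal-dual hybrid gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

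\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the speed of the stochastic primal-dual hybrid gradient method (SPDHG) on each individual convex problem. Speed is measured by the number of epochs needed to halve the distance to the solution set. For uniform sampling and standard step sizes, we prove that this number is equivalent to the number of steps needed by the exact proximal point method. The constants depend neither on the problem nor on the number of blocks, and we assume only convexity and the existence of a saddle point. It follows that on every problem, SPDHG is faster than deterministic PDHG by a factor of order between $\rho$ and $\rho^2$, where $\rho=\|A\|/\max_i\|A_i\|$, until a constant number of epochs suffices. Both exponents occur. We also identify a regularity constant that bounds the linear rate from above and from below, which answers a question of Alacaoglu, Fercoq and Cevher. For quadratic problems, it reduces to an explicit resolvent quantity.
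\end{abstract}

\section{Introduction}

The stochastic primal-dual hybrid gradient method (SPDHG) of Chambolle et al.~\cite{CERS} addresses problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\mathcal X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with convex $f_i$, $g$ and linear $A_i\colon\mathcal X\to\mathcal Y_i$. It is obtained from the primal-dual hybrid gradient method (PDHG)~\cite{CP} by updating one randomly drawn dual block at a time. An \emph{epoch}, meaning $n$ iterations, uses on average as many products with the blocks of $A=(A_1,\dots,A_n)$ as one iteration of PDHG.

SPDHG is used because it often needs far fewer epochs than PDHG, with step sizes that require only the norms $\|A_i\|$. Alacaoglu, Fercoq and Cevher~\cite{AFC} took a step towards explaining this by proving linear convergence under metric subregularity. They also showed the limits of that explanation~\cite[Section~7]{AFC}. On a small quadratic problem, the observed rate is much better than the proven one. It also deteriorates for both small and large regularization, which the subregularity constant does not reflect. They asked for a better measure of regularity.

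Sharper sufficient conditions have since appeared, notably Fercoq's quadratic error bound of the smoothed gap~\cite{Fer}. These results remain upper bounds on the running time. An upper bound does not tell how fast a method is on a given problem, and two upper bounds do not tell which of two methods is faster. We prove two-sided estimates that hold problem by problem.

\subsection{Our contributions}
We consider uniform sampling and step sizes with $n\tau\sigma_i\|A_i\|^2\le\gamma^2<1$. Let $H(r)$ be the number of epochs that a method needs to bring the expected distance to the solution set from at most $r$ down to $r/2$. Let $N(R)=\sup_{r\le R}H(r)$. All constants below depend only on $\gamma$.

\paragraph{General convex case} Let PP be the exact proximal point method with primal step $n\tau$ and dual steps $\sigma_i$. Theorem~\ref{thm:main} shows that for every problem and every $r>0$,
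\[
H_\SP(r)\le C\,H_\PP(cr),\qquad H_\PP(r)\le C\,H_\SP(cr).
\]
An epoch of SPDHG is thus worth one exact solution of a fully coupled regularized saddle point problem. No regularity is assumed, so the result also covers sublinear convergence.

\paragraph{Gain from randomization} With $\rho=\|A\|/\max_i\|A_i\|$, Theorem~\ref{thm:speed} gives
\[
\frac1C\Big(1+\frac{N_\PD(R)}{\rho^2}\Big)\le N_\SP(R)\le C\Big(1+\frac{N_\PD(R)}{\rho}\Big),
\]
and a corresponding statement at each scale $r$. These inequalities compare the actual halving times of the two methods on the same problem.

\paragraph{Linearly convergent case} We define a constant $\mu_R$ by adding one term to the inequality of metric subregularity. Theorem~\ref{thm:mu} shows that $N_\SP(R)$ is of exact order $1+1/\mu_R$. Hence no other regularity measure can improve the bound on $N_\SP(R)$ by more than a constant factor. We compute the constant for quadratic problems (Theorem~\ref{thm:quad}) and explain the experiment of~\cite{AFC} (Section~\ref{sec:ex}).

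Table~\ref{tab} places these results next to earlier ones.

\section{Preliminaries}
\subsection{Notation}
The spaces $\mathcal X$, $\mathcal Y=\prod_i\mathcal Y_i$ and $\Z=\mathcal X\times\mathcal Y$ are Euclidean. The components of $v\in\Z$ are $v_x$ and $v_y$. For positive definite $\Lambda$, we write $\|v\|_\Lambda^2=\ip{\Lambda v}{v}$. The conjugate of $f_i$ is $f_i^*$, and $f^*(y)=\sum_if_i^*(y_i)$. We set $\prox_{g}(x)=\arg\min_u g(u)+\frac12\|u-x\|^2$.

The letters $c$ and $C$ stand for positive constants that depend only on $\gamma$. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$. The value $+\infty$ is allowed, with $1/0=\infty$ and $1/\infty=0$.

\subsection{Solution}
The Lagrangian of~\eqref{eq:prob} and its Karush--Kuhn--Tucker operator are
\[
\Lag(x,y)=g(x)+\ip{Ax}{y}-f^*(y),\qquad
F(x,y)=\big(\partial g(x)+A^\top y\big)\times\big(\partial f^*(y)-Ax\big).
\]
Under Assumption~\ref{as} below, $F$ is maximally monotone and the set of saddle points $\Z^\star=F^{-1}(0)$ is nonempty, closed and convex. We write $\Lag^\star$ for the saddle value, and
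\[
d(z)=\dist(z,\Z^\star),\qquad |F|(z)=\dist(0,F(z)).
\]

\subsection{Saddle flow}
We use the following classical result~\cite[Theorem~3.1]{Bre}. For each $u_0\in\dom F$, there is a unique Lipschitz curve $u\colon[0,\infty)\to\dom F$ with $u(0)=u_0$ and $-\dot u(t)\in F(u(t))$ for almost every $t$. It satisfies $\|\dot u(t)\|\le|F|(u_0)$ almost everywhere. The maps $S_t\colon u_0\mapsto u(t)$ are nonexpansive and extend to a continuous semigroup on $\overline{\dom F}$.

Since $S_t$ fixes the points of $\Z^\star$, the function $t\mapsto d(S_ta)$ is nonincreasing. For $v\in F(z)$ and $a\in\overline{\dom F}$, monotonicity and density give
\begin{equation}\label{eq:integral}
\|S_ta-z\|^2\le\|a-z\|^2+2\int_0^t\ip{v}{z-S_sa}\,ds .
\end{equation}

The flow need not converge: on bilinear problems it rotates forever. The relevant quantity is how long a \emph{slow} trajectory can stay away from $\Z^\star$.

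\begin{definition}
A time $T>0$ is \emph{admissible} at scale $r>0$ if some $u_0\in\dom F$ satisfies
\begin{equation}\label{eq:adm}
d(u_0)\le r,\qquad T\,|F|(u_0)^2\le r^2,\qquad d(S_Tu_0)\ge0.6\,r .
\end{equation}
The \emph{persistence time} $\Theta(r)$ is the supremum of the admissible times, or $0$ if there are none. For $R\in(0,\infty]$, we let $\Theta_R$ be the supremum of $\Theta(r)$ over real $r\in(0,R]$.
\end{definition}

\subsection{Regularity beyond metric subregularity}
Let $\eta_R$ be the smallest $\eta\in[0,\infty]$ such that $d(z)\le\eta\,|F|(z)$ for all $z\in\dom F$ with $0<d(z)\le R$. This is the metric subregularity constant of $F$ on that region. For a locally Lipschitz $\varphi\colon\Z\to\mathbb R$, we put
\[
\varphi'(z;v)=\liminf_{t\downarrow0}\frac{\varphi(z)-\varphi(z-tv)}{t},
\]
which equals $\ip{\nabla\varphi(z)}{v}$ where $\varphi$ is differentiable.

\begin{definition}\label{def:mu}
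The constant $\mu_R$ is the supremum of those $\mu\ge0$ for which there is a locally Lipschitz $\varphi$, with $0\le\varphi\le d^2$ on $\dom F$, such that
\begin{equation}\label{eq:mu}
\varphi'(z;v)+\|v\|^2\ge\mu\,d(z)^2\qquad\text{whenever } v\in F(z) \text{ and } d(z)\le R .
\end{equation}
\end{definition}

Condition~\eqref{eq:mu} is a pointwise inequality on the graph of $F$ and involves no algorithm. The choice $\varphi=0$ is metric subregularity and gives $\mu_R\ge\eta_R^{-2}$. If $F$ is $\alpha$-strongly monotone, the choice $\varphi=d^2$ gives $\mu_R\ge2\alpha$. In Section~\ref{sec:eq}, we use a function $\varphi$ that couples $x$ and $y$.

\section{Algorithm}
We state SPDHG with uniform sampling as Algorithm~\ref{alg}. PDHG is the case where all dual variables form a single block.

\begin{algorithm}[h]
\caption{SPDHG~\cite{CERS}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\tau,\sigma_1,\dots,\sigma_n>0$, \ $x^0\in\mathcal X$, \ $y^0=y^1=\bar y^1\in\mathcal Y$.
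\FOR{$k=1,2,\dots$}
\STATE $x^k=\prox_{\tau g}(x^{k-1}-\tau A^\top\bar y^k)$
\STATE Draw $i=i_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
\STATE $y_i^{k+1}=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^k)$, and $y_j^{k+1}=y_j^k$ for $j\ne i$
\STATE $\bar y^{k+1}=y^{k+1}+n(y^{k+1}-y^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output after $k$ iterations is $z^k=(x^k,y^{k+1})$. We write $\mathcal F_k$ for the $\sigma$-field generated by $i_1,\dots,i_k$, and $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The step sizes obey the rule of~\cite{CERS,AFC},
\begin{equation}\label{eq:steps}
n\tau\sigma_i\|A_i\|^2\le\gamma^2<1,\qquad i=1,\dots,n.
\end{equation}

\begin{assumption}\label{as}
The functions $f_i$ and $g$ are proper, lower semicontinuous and convex, and $\Lag$ has a saddle point.
\end{assumption}

Our benchmark is the proximal point method PP~\cite{Roc}. It maps $z^k=(x,y)$ to the saddle point $z^{k+1}$ of
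\[
(x',y')\mapsto\Lag(x',y')+\frac{\|x'-x\|^2}{2n\tau}-\sum_{i=1}^n\frac{\|y_i'-y_i\|^2}{2\sigma_i}.
\]
These steps are in general too long for PDHG: for $\sigma_i=\sigma$, the product $n\tau\sigma\|A\|^2$ can be as large as $n\gamma^2$.

We measure distances in the norm whose square is $\|x\|^2/(n\tau)+\sum_i\|y_i\|^2/\sigma_i$. The substitution $x=\sqrt{n\tau}\,\tilde x$, $y_i=\sqrt{\sigma_i}\,\tilde y_i$ in $\Lag$ makes this norm Euclidean. It replaces $A_i$ by $\sqrt{n\tau\sigma_i}A_i$ and preserves the form of both methods. \emph{From now on we work with the rescaled problem}, for which
\begin{equation}\label{eq:norm}
\tau=1/n,\qquad\sigma_i=1,\qquad\|A_i\|\le\gamma .
\end{equation}
In particular, $F$, $d$, $\Theta$, $\eta_R$ and $\mu_R$ refer to the rescaled problem.

To treat both methods together, we set $h=1/n$ for SPDHG and $h=1$ for PP. An epoch consists of $1/h$ iterations. We also define $\Lambda(x,y)=(hx,y)$, so that $hI\preceq\Lambda\preceq I$.

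\begin{definition}
The \emph{halving time} $H(r)$ of a method is the least integer $K\ge1$ such that
\[
\E\,d(z^k)\le r/2\qquad\text{for all } k\ge K/h \text{ and all } z^0 \text{ with } d(z^0)\le r.
\]
It is $\infty$ if there is no such integer. We let $N(R)$ be the supremum of $H(r)$ over real $r\in(0,R]$.
\end{definition}

In this definition the problem is fixed, and the worst case is taken over the starting point only.

\section{Convergence}
Assumption~\ref{as} and~\eqref{eq:norm} are in force throughout. We begin with a description of one iteration that is common to SPDHG and PP. It is a variant, in the form of an identity, of~\cite[Lemma~4.4]{CERS} and~\cite[Lemma~4.1]{AFC}. The proof is in Section~\ref{app:one}.

\begin{lemma}\label{lem:one}
Let $\kappa=4/(1-\gamma^2)$. For each of the two methods, there are $\mathcal F_k$-measurable $\zeta^k,\hat z^k\in\Z$, $v^k\in F(\hat z^k)$ and $D_k\ge0$, with $\zeta^0=z^0$, such that for every $\mathcal F_k$-measurable $u\in\Z$,
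\begin{gather}
\E_k\|\zeta^{k+1}-u\|^2=\|\zeta^k-u\|^2-2h\ip{v^k}{\hat z^k-u}-hD_k,\label{eq:one}\\
\|\zeta^k-\hat z^k\|_{\Lambda^{-1}}^2\le\kappa D_k,\qquad\|v^k\|_\Lambda^2\le\kappa D_k,\qquad
\E_k\|z^{k+1}-\zeta^{k+1}\|^2\le\kappa hD_k.\label{eq:D}
\end{gather}
Moreover,
\begin{equation}\label{eq:super}
\E_k\,d(\zeta^{k+1})^2\le d(\zeta^k)^2-hD_k,\qquad
\E_j\,d(z^k)^2\le2\kappa\,d(\zeta^j)^2\quad\text{for } j<k .
\end{equation}
\end{lemma}

\subsection{Equivalence with the proximal point method}
The main obstacle is visible in~\eqref{eq:D}. The decrease $D_k$ controls the primal residual with weight $1$ for PP, but only with weight $1/n$ for SPDHG. A direct comparison therefore loses a factor $n$. We recover this factor from the saddle structure, by showing that the primal and dual residuals balance each other over time. This is easiest to see on a smoothed flow.

For $m\in\Z$, let $G(m)$ be the unique $\beta$ with
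\[
\beta\in F(m-\Lambda\beta).
\]
It exists and is unique by Minty's theorem, applied to $\Lambda F$ in the norm $\|\cdot\|_{\Lambda^{-1}}$. Monotonicity of $F$ gives
\[
\ip{G(m)-G(m')}{m-m'}\ge\|G(m)-G(m')\|_\Lambda^2 .
\]
So $G$ is monotone and Lipschitz, and it vanishes on $\Z^\star$. We call a solution of $\dot m=-G(m)$ a \emph{smoothed trajectory} and write $\beta(t)=G(m(t))$.

The distance between two smoothed trajectories is nonincreasing. Hence $d(m(t))$ is nonincreasing. Comparing $m$ with its time shifts shows that $\|\beta(t)\|$ is nonincreasing too. Finally, for $z^\star\in\Z^\star$,
\begin{equation}\label{eq:energy}
\|m(T)-z^\star\|^2+2\int_0^T\|\beta\|_\Lambda^2\,dt\le\|m(0)-z^\star\|^2 .
\end{equation}

The point of the next lemma is that its constant does not depend on $h$.

\begin{lemma}\label{lem:balance}
Every smoothed trajectory satisfies $\|\beta(T)\|^2\le10\,d(m(0))^2/T$ for $T\ge1$.
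\end{lemma}

\begin{proof}
For $m\in\Z$ and $\beta=G(m)$, the point $(\hat x,\hat y)=m-\Lambda\beta$ is the saddle point of
\[
\mathcal K_m(x,y)=\Lag(x,y)-\Lag^\star+\frac1{2h}\|x-m_x\|^2-\frac12\|y-m_y\|^2 .
\]
Denote the saddle value by $\ell(m)=\Lag(\hat x,\hat y)-\Lag^\star+\frac h2\|\beta_x\|^2-\frac12\|\beta_y\|^2$. Let primes refer to a second point $m'=m+\Delta$. The saddle inequalities give
\[
\ell(m')-\ell(m)\le\mathcal K_{m'}(\hat x,\hat y')-\mathcal K_m(\hat x,\hat y')
=\ip{\beta_x}{\Delta_x}-\ip{\beta'_y}{\Delta_y}+\tfrac12\|\Delta\|_{\Lambda^{-1}}^2 .
\]
We exchange $m$ and $m'$ and use continuity of $G$ to conclude that $\nabla\ell(m)=(\beta_x,-\beta_y)$. Along a smoothed trajectory, this means
\begin{equation}\label{eq:virial}
\frac{d}{dt}\ell(m(t))=\|\beta_y\|^2-\|\beta_x\|^2 .
\end{equation}

Let $z^\star=(x^\star,y^\star)$ be the projection of $m(0)$ onto $\Z^\star$, and let $d_0=d(m(0))$. Since $\beta\in F(\hat x,\hat y)$ and $\Lag(x^\star,\hat y)\le\Lag^\star\le\Lag(\hat x,y^\star)$, we have
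\[
-\ip{\beta_y}{\hat y-y^\star}\le\Lag(\hat x,\hat y)-\Lag^\star\le\ip{\beta_x}{\hat x-x^\star}.
\]
Substituting $\hat x=m_x-h\beta_x$ and $\hat y=m_y-\beta_y$ yields
\begin{equation}\label{eq:ell}
-\ip{\beta_y}{m_y-y^\star}\le\ell(m)\le\ip{\beta_x}{m_x-x^\star}.
\end{equation}
The right-hand side equals $-\frac12\frac d{dt}\|m_x-x^\star\|^2$. We multiply~\eqref{eq:virial} by $t$, integrate by parts, and use~\eqref{eq:ell} and~\eqref{eq:energy}:
\[
\int_0^Tt\big(\|\beta_x\|^2-\|\beta_y\|^2\big)dt=\int_0^T\ell(m(t))\,dt-T\ell(m(T))\le\frac{d_0^2}2+T\|\beta(T)\|d_0 .
\]
By~\eqref{eq:energy}, we also have $2\int_0^Tt\|\beta_y\|^2dt\le Td_0^2$. We add the two bounds and recall that $\|\beta\|$ is nonincreasing:
\[
\frac{T^2}2\|\beta(T)\|^2\le\Big(T+\frac12\Big)d_0^2+T\|\beta(T)\|d_0\le\Big(T+\frac32\Big)d_0^2+\frac{T^2}4\|\beta(T)\|^2 .
\]
Hence $\|\beta(T)\|^2\le(4T+6)d_0^2/T^2$, which gives the claim.
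\end{proof}

A smoothed trajectory therefore becomes slow, and then the definition of $\Theta$ forces it to approach $\Z^\star$.

\begin{lemma}\label{lem:decay}
Let $s>0$, let $J\ge1$ be an integer, and let $1000(1+\Theta(s))\le K<\infty$. Every smoothed trajectory with $d(m(0))\le Js$ satisfies $d(m(20JK))\le s$.
\end{lemma}

\begin{proof}
Suppose first that $d(m(0))\le0.9s$. Put $T=K/1000$, so that $T\ge1$ and $T>\Theta(s)$. Lemma~\ref{lem:balance} gives $T\|\beta(K)\|^2\le s^2/100$.

The point $u_0=m(K)-\Lambda\beta(K)$ satisfies $\beta(K)\in F(u_0)$ and $\|u_0-m(K)\|\le0.1s$. It thus meets the first two conditions in~\eqref{eq:adm} at scale $s$. Since $T$ is not admissible, $d(S_Tu_0)<0.6s$.

Let $u(t)=S_tu_0$ and $q=-\dot u\in F(u)$, and evaluate $m$ and $\beta$ at time $K+t$. Monotonicity gives $\ip{\beta-q}{m-\Lambda\beta-u}\ge0$. Therefore, for almost every $t$,
\[
\frac d{dt}\|m-u\|^2=-2\ip{\beta-q}{m-u}\le-2\ip{\beta-q}{\Lambda\beta}\le\tfrac12\|q\|_\Lambda^2\le\tfrac12\|\beta(K)\|^2 .
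\]
Integration gives $\|m(K+T)-u(T)\|^2\le s^2/100+s^2/200\le(0.2s)^2$. It follows that $d(m(2K))\le d(m(K+T))\le0.8s$.

Now suppose that $d(m(0))>0.9s$. On the segment from $m(0)$ to its projection onto $\Z^\star$, take the point at distance $0.9s$ from the projection. The smoothed trajectory from this point stays within $d(m(0))-0.9s$ of $m$, and the first case applies to it. In both cases,
\[
d(m(2K))\le\max\{0.8s,\ d(m(0))-0.1s\}.
\]
We apply this inequality $10J$ times.
\end{proof}

Next, we show that both methods follow both flows. The error is controlled by the speed of the flow in one case, and by the progress of the method in the other.

\begin{lemma}\label{lem:track}
The following statements hold for SPDHG and for PP.
\begin{enumerate}
\item[(i)] If $z^0\in\dom F$, then $\E\|z^k-S_{kh}z^0\|^2\le32\kappa^2\,kh\,|F|(z^0)^2$.
\item[(ii)] If $m$ is the smoothed trajectory with $m(0)=\zeta^j$, then
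\[
\E_j\|\zeta^{j+k}-m(kh)\|^2\le5\kappa\big(d(\zeta^j)^2-\E_j\,d(\zeta^{j+k})^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), set $\theta=0$, $j=0$ and $m(t)=S_tz^0$. In case (ii), set $\theta=1$. In both cases, $\beta=-\dot m$ satisfies $\beta\in F(p)$ almost everywhere, where $p=m-\theta\Lambda\beta$.

Fix $l\ge0$ and drop the index $j+l$ from $\zeta,\hat z,v,D$. Let $I=[lh,(l+1)h]$, $m^+=m((l+1)h)$ and $B^2=h^{-1}\int_I\|\beta\|_\Lambda^2\,dt$. We apply~\eqref{eq:one} with $u=m^+$ and use $\frac d{dt}\|\zeta-m\|^2=2\ip{\beta}{\zeta-m}$:
\[
\Delta_l:=\E_{j+l}\|\zeta^{j+l+1}-m^+\|^2-\|\zeta-m(lh)\|^2
=2\int_I\big(\ip{\beta}{\zeta-m}-\ip{v}{\hat z-m^+}\big)dt-hD .
\]
The integrand is equal to
\[
\ip{\beta-v}{\hat z-p}+\ip{\beta}{\zeta-\hat z}+\theta\ip{v}{\Lambda\beta}+\ip{v}{m^+-m}-\theta\|\beta\|_\Lambda^2 .
\]
The first term is nonpositive by monotonicity. By~\eqref{eq:D}, the second and third terms sum to at most $(1+\theta)\sqrt{\kappa D}\,\|\beta\|_\Lambda$. Since $\Lambda\succeq hI$, the fourth term is at most
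\[
\|v\|\int_I\|\beta\|\,dt\le\frac{\|v\|_\Lambda}{h}\int_I\|\beta\|_\Lambda\,dt\le\sqrt{\kappa D}\,B .
\]
Altogether,
\begin{equation}\label{eq:track}
\Delta_l\le h\big((4+2\theta)B\sqrt{\kappa D}-2\theta B^2-D\big).
\end{equation}

For $\theta=1$, maximizing over $B$ gives $\Delta_l\le5\kappa hD$. We sum over $l<k$ and use~\eqref{eq:super} to obtain (ii).

For $\theta=0$, Young's inequality gives $\Delta_l\le8\kappa hB^2-hD/2$, where $B\le|F|(z^0)$. Summing, we get for $k\ge1$
\[
\E\|\zeta^k-m(kh)\|^2+\tfrac h2\,\E D_{k-1}\le8\kappa\,kh\,|F|(z^0)^2 .
\]
By~\eqref{eq:D}, $\E\|z^k-m(kh)\|^2\le2\E\|\zeta^k-m(kh)\|^2+2\kappa h\,\E D_{k-1}$. This is at most $4\kappa$ times the left-hand side above, which proves (i).
\end{proof}

We can now state the main theorem. The function $\Theta$ is the same for both methods.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} and~\eqref{eq:steps} hold. There are $c\in(0,1)$ and $C\ge1$, depending only on $\gamma$, such that both SPDHG and PP satisfy
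\begin{equation}\label{eq:main}
\frac{1+\Theta(r)}{C}\le H(r)\le C\big(1+\Theta(cr)\big)\qquad\text{for all } r>0 .
\end{equation}
In particular, $H_\SP(r)\le C^2H_\PP(cr)$ and $H_\PP(r)\le C^2H_\SP(cr)$. For every $R\in(0,\infty]$,
\begin{equation}\label{eq:N}
N_\SP(R)\asymp N_\PP(R)\asymp1+\Theta_R .
\end{equation}
Moreover, let $0\le\delta<R\le\infty$, and suppose that $\Theta(s)\le T<\infty$ for all real $s>0$ in $[\delta,R]$. Then for each $z^0$ there is an event $\Omega$, of probability at least $1-d(z^0)^2/R^2$, such that for all $k$,
\begin{equation}\label{eq:rate}
\E\big[\mathbf 1_\Omega\,d(z^k)^2\big]\le C\exp\Big(-\frac{kh}{C(1+T)}\Big)d(z^0)^2+C\delta^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $T$ be admissible at scale $r$, and start the method at the point $u_0$ of~\eqref{eq:adm}. If $kh\le T/(6400\kappa^2)$, then Lemma~\ref{lem:track}(i) gives
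\[
\E\|z^k-S_{kh}u_0\|^2\le r^2/200<(0.1r)^2 .
\]
Since $d(S_{kh}u_0)\ge0.6r$, we get $\E\,d(z^k)>r/2$ for all such $k$. Hence $\Theta(r)\le6400\kappa^2H(r)$. We also have $H(r)\ge1$ by definition.

\emph{Progress over one round.} Let $s,J,K$ be as in Lemma~\ref{lem:decay}, with $K$ an integer. Put $Q=20JK/h$ and $X_j=d(\zeta^{jQ})^2$. By~\eqref{eq:super}, $(X_j)$ is a nonnegative supermartingale. If $X_j\le J^2s^2$, the smoothed trajectory from $\zeta^{jQ}$ is within $s$ of $\Z^\star$ at time $Qh$. Lemma~\ref{lem:track}(ii) then gives
\[
\E_{jQ}X_{j+1}\le2s^2+10\kappa\big(X_j-\E_{jQ}X_{j+1}\big).
\]
With $\varepsilon=1/(1+10\kappa)$, this rearranges to
\begin{equation}\label{eq:round}
\E_{jQ}X_{j+1}\le(1-\varepsilon)X_j+2\varepsilon s^2\qquad\text{on the event }\{X_j\le J^2s^2\}.
\end{equation}

\emph{Upper bound.} Let $c=1/(6\sqrt{2\kappa})$ and $s=cr$. We may assume that $\Theta(s)<\infty$. Take $J=\lceil c^{-2}\rceil$ and $K=\lceil1000(1+\Theta(s))\rceil$, and let $d(z^0)\le r$.

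Define $\Omega_j=\{X_l\le J^2s^2\text{ for all } l<j\}$. The event $\Omega_{j+1}$ belongs to $\mathcal F_{jQ}$ and is contained in $\Omega_j$. Induction on~\eqref{eq:round} therefore yields
\[
\E[\mathbf 1_{\Omega_j}X_j]\le(1-\varepsilon)^jr^2+2c^2r^2 .
\]
The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Omega_j^{\mathsf c})\le r^2/(Js)^2\le c^2$. Let $j$ be the least integer with $(1-\varepsilon)^j\le c^2$. By the Cauchy--Schwarz inequality and $\E X_j\le r^2$,
\[
\E\sqrt{X_j}\le\big(\E[\mathbf 1_{\Omega_j}X_j]\big)^{1/2}+\big(\mathbb P(\Omega_j^{\mathsf c})\,\E X_j\big)^{1/2}\le3cr .
\]
For every $k>jQ$, the second inequality in~\eqref{eq:super} now gives $\E\,d(z^k)\le\sqrt{2\kappa}\cdot3cr=r/2$. So $H(r)\le20JKj+1$, where $J$ and $j$ depend only on $\gamma$. This proves~\eqref{eq:main}. Taking suprema over $r\le R$ gives~\eqref{eq:N}.

\emph{Proof of~\eqref{eq:rate}.} Take $J=2$ and $K=\lceil1000(1+T)\rceil$, so that $Q$ does not depend on $s$. If $0<X_j\le R^2$, we apply~\eqref{eq:round} conditionally on $\mathcal F_{jQ}$ with $s=\max\{\delta,\sqrt{X_j}/2\}$:
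\[
\E_{jQ}X_{j+1}\le(1-\varepsilon/2)X_j+2\varepsilon\delta^2 .
\]
By~\eqref{eq:super}, this also holds if $X_j=0$. Now let $\Omega_j=\{X_l\le R^2\text{ for all } l<j\}$ and $\Omega=\bigcap_j\Omega_j$. As before, $\mathbb P(\Omega^{\mathsf c})\le X_0/R^2$ and
\[
\E[\mathbf 1_{\Omega_j}X_j]\le(1-\varepsilon/2)^jX_0+4\delta^2 .
\]
For $k\ge1$, take $j=\lfloor(k-1)/Q\rfloor\ge k/Q-1$. Then $\E[\mathbf 1_\Omega\,d(z^k)^2]\le2\kappa\,\E[\mathbf 1_{\Omega_j}X_j]$ by~\eqref{eq:super}, and the result follows.
\end{proof}

\begin{remark}
The proof uses the method only through Lemma~\ref{lem:one}. Consider a hybrid proximal extragradient step~\cite{SS}, namely $z^{k+1}=z^k-v^k$ with $v^k\in F(\hat z^k)$ and $\|z^{k+1}-\hat z^k\|\le\gamma\|z^k-\hat z^k\|$. It satisfies the lemma with $h=1$, $\zeta^k=z^k$ and $D_k=\|z^k-\hat z^k\|^2-\|z^{k+1}-\hat z^k\|^2$. Theorem~\ref{thm:main} therefore holds for these methods too.
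\end{remark}

\subsection{Speedup over PDHG}
In this subsection, we return to the original variables. Let PDHG be run with any step sizes satisfying $\tau_0\sigma_0\|A\|^2\le\gamma^2$. Their ratio may have been tuned to the problem. We run SPDHG with
\begin{equation}\label{eq:match}
\tau=\frac{\rho\tau_0}n,\qquad\sigma_i=\rho\sigma_0,\qquad\text{where}\quad\rho=\frac{\|A\|}{\max_i\|A_i\|}\in[1,\sqrt n].
\end{equation}
These steps satisfy~\eqref{eq:steps}. For blocks of equal norm and $\tau_0=\sigma_0=0.99/\|A\|$, they are the steps used in the experiments of~\cite{AFC}. We measure the distances of both methods in the norm whose square is $\|x\|^2/\tau_0+\|y\|^2/\sigma_0$.

\begin{theorem}\label{thm:speed}
Let Assumption~\ref{as} hold, let $A\ne0$, and choose the step sizes by~\eqref{eq:match}. For every $r>0$,
\[
\frac{H_\PD(r/c)}{C\rho^2}\le H_\SP(r)\le C\Big(1+\frac{H_\PD(cr)}\rho\Big).
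\]
For every $R\in(0,\infty]$,
\[
\frac1C\Big(1+\frac{N_\PD(R)}{\rho^2}\Big)\le N_\SP(R)\le C\Big(1+\frac{N_\PD(R)}\rho\Big).
\]
\end{theorem}

\begin{proof}
Let $z$, $F$, $S_t$ and $\Theta$ refer to the rescaling~\eqref{eq:norm} for PDHG, which has one block. The rescaling for SPDHG has the variable $\tilde z=z/\sqrt\rho$ and the operator $\tilde F(\tilde z)=\sqrt\rho\,F(\sqrt\rho\,\tilde z)$. In the variable $z$, its flow is $S_{\rho t}$. Its persistence time at scale $r/\sqrt\rho$, which we denote by $\tilde\Theta(r)$, is thus the supremum of the times $T$ for which some $u_0$ satisfies
\[
d(u_0)\le r,\qquad\rho^2T\,|F|(u_0)^2\le r^2,\qquad d(S_{\rho T}u_0)\ge0.6r .
\]
If $T$ has this property, then $\rho T$ is admissible for $F$, because $\rho\ge1$. Conversely, if $T_0$ is admissible for $F$, then $T_0/\rho^2$ has this property, because $d(S_tu_0)$ is nonincreasing. Therefore
\[
\Theta(r)/\rho^2\le\tilde\Theta(r)\le\Theta(r)/\rho .
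\]
The first claim follows from~\eqref{eq:main}, applied to SPDHG with $\tilde\Theta$ and to PDHG with $\Theta$. The second follows by taking suprema and using $N_\SP(R)\ge1$.
\end{proof}

Section~\ref{sec:ex} shows that both exponents of $\rho$ are attained. The theorem also says when randomization cannot help: if $\rho$ is of order one, the two methods have equivalent halving times for all $f_i$ and $g$. The comparison counts passes over $A$. An epoch of SPDHG additionally evaluates $\prox_{\tau g}$ a total of $n$ times.

\subsection{Linear convergence}
We now show that Definition~\ref{def:mu} captures the persistence time, and hence the rate.

\begin{theorem}\label{thm:mu}
Let Assumption~\ref{as} and~\eqref{eq:steps} hold. For every $R\in(0,\infty]$, we have $\Theta_R/6\le1/\mu_R\le4\Theta_R$. Consequently,
\[
N_\SP(R)\asymp1+\frac1{\mu_R}.
\]
If $\mu_R>0$, then~\eqref{eq:rate} holds with $\delta=0$ and $T=6/\mu_R$. In particular, for every starting point,
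\[
\E\,d(z^k)^2\le C\exp\Big(-\frac{\min\{1,\mu_\infty\}}{Cn}\,k\Big)\,d(z^0)^2 .
\]
\end{theorem}

\begin{proof}
Let $\varphi$ and $\mu$ be as in Definition~\ref{def:mu}. Let $T$ be admissible at a scale $r\le R$, and let $u(t)=S_tu_0$ with $u_0$ as in~\eqref{eq:adm}. The function $\varphi\circ u$ is Lipschitz on $[0,T]$. As $\varphi$ is locally Lipschitz, for almost every $t\in[0,T]$ we have
\[
-\frac d{dt}\varphi(u(t))=\varphi'(u(t);-\dot u(t))\ge\mu\,d(u(t))^2-\|\dot u(t)\|^2\ge0.36\,\mu r^2-\frac{r^2}T .
\]
Integration and $0\le\varphi\le d^2$ give $r^2\ge0.36\,\mu Tr^2-r^2$, so $\mu T\le6$. This proves $\Theta_R\le6/\mu_R$.

For the converse, let $\Theta_R<T<\infty$, and define
\[
\psi(a)=\frac1T\int_0^Td(S_ta)^2\,dt,\qquad
\varphi(z)=\min_{a\in\overline{\dom F}}\big\{\psi(a)+100\|z-a\|^2\big\}.
\]
The minimum is attained because $\psi$ is continuous and nonnegative. The function $\varphi-100\|\cdot\|^2$ is finite and concave, so $\varphi$ is locally Lipschitz. On $\dom F$, we have $0\le\varphi\le\psi\le d^2$.

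Fix $v\in F(z)$ with $r=d(z)\le R$, and let $a$ attain the minimum for $z$. Then $\|z-a\|\le0.1r$, since $\varphi(z)\le r^2$. By~\eqref{eq:integral} and continuity of $t\mapsto S_ta$,
\[
\|z-tv-S_ta\|^2=\|z-S_ta\|^2-2t\ip{v}{z-S_ta}+t^2\|v\|^2\le\|z-a\|^2+o(t).
\]
Using $S_ta$ as a candidate in the minimum that defines $\varphi(z-tv)$, we obtain
\[
\varphi'(z;v)\ge\lim_{t\downarrow0}\frac{\psi(a)-\psi(S_ta)}t=\frac{d(a)^2-d(S_Ta)^2}T\ge0 .
\]
If $T\|v\|^2\ge r^2$, then~\eqref{eq:mu} holds at $(z,v)$ with $\mu=1/T$. Otherwise $r>0$, and $T>\Theta(r)$ forces $d(S_Tz)<0.6r$. Nonexpansiveness then gives $d(S_Ta)<0.7r$, while $d(a)\ge0.9r$. Hence $\varphi'(z;v)\ge0.32\,r^2/T$.

We conclude that $\mu_R\ge1/(4T)$, and let $T$ decrease to $\Theta_R$. The remaining claims follow from Theorem~\ref{thm:main}, and from~\eqref{eq:super} when $\mu_\infty=0$.
\end{proof}

\begin{remark}\label{rem:window}
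Metric subregularity determines the halving time only within the range
\[
(1+\eta_R)/C\le N_\SP(R)\le C(1+\eta_R^2).
\]
The upper bound is the choice $\varphi=0$. For the lower bound, take $u_0\in\dom F$ with $0<r=d(u_0)\le R$, and let $t=r/|F|(u_0)$. The flow from $u_0$ has speed at most $r/t$, so $\min\{0.4t,t^2\}$ is admissible. Thus $\Theta_R\ge\min\{0.4\eta_R,\eta_R^2\}$.
\end{remark}

When $g$ and $f_i^*$ are convex quadratic functions, $F$ is affine and there is no need to search for $\varphi$.

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{as} and~\eqref{eq:steps} hold, and let $F(z)=M(z-z^\star)$ with $M\ne0$. Define
\[
\nu=\min_{\omega\in\mathbb R}\ \min_{\|z\|=1}\ \big\{\|Mz\|^2+\|(M-\mathrm i\omega I)z\|\big\},
\]
where $z$ ranges over the complexification of $(\ker M)^\perp$. Then $0.16/\nu\le\Theta(r)\le9/\nu$, and hence $H_\SP(r)\asymp1+1/\nu$, for every $r>0$.
\end{theorem}

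The proof, in Section~\ref{app:quad}, uses a cutoff in time as in Wei's quantitative Gearhart--Pr\"uss theorem~\cite{Wei}. The first term in $\nu$ is the one seen by metric subregularity. The second measures how far $z$ is from an undamped oscillation. SPDHG is slow exactly when a single vector makes both terms small.

\section{Related works}

\noindent\textit{Sufficient conditions for linear rates.}
The linear rate in~\cite{CERS} requires strong convexity of $g$ and $f_i^*$, with step sizes that use the moduli. Metric subregularity is used for deterministic methods in~\cite{LFP,LY} and for randomized ones in~\cite{Lat,AFC}. Recent works establish it, or localize its constant, for conic and degenerate problems~\cite{DLY,DILY}.

The closest work in aim is~\cite{Fer}. It documents the coarseness of these analyses and improves on them through the smoothed gap. A growth condition of the same type is used in~\cite{XL} for a restarted doubly stochastic method. Lu~\cite{Lu} derives a sufficient condition for the proximal point and extragradient methods from high-resolution differential equations. His condition contains a first-order and a second-order term, as does~\eqref{eq:mu}, but requires a smooth Lagrangian.

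\medskip\noindent\textit{Necessary conditions and comparisons.}
Luke, Teboulle and Thao~\cite{LTT} show that subregularity is necessary for linear convergence of fixed point iterations. Remark~\ref{rem:window} is a statement of this kind. On unconstrained bilinear problems, the rate of PDHG can be read from the singular values of $A$; see~\cite{AHLL}. PDHG is known to be a proximal point method in a metric that contains $A$~\cite{HY}. That metric is in general indefinite for the steps $(n\tau,\sigma_i)$, so this observation does not apply to an epoch of SPDHG.

Ratios of Lipschitz constants, similar to $\rho^2$, are used in~\cite{Tang} to compare worst-case guarantees of stochastic and deterministic gradient methods. We are not aware of an earlier two-sided comparison that holds on every instance of~\eqref{eq:prob}.

\medskip\noindent\textit{Techniques.}
Lemma~\ref{lem:track} is a stochastic and anisotropic relative of the error estimates for implicit Euler schemes in~\cite{Kob,NSV}. The function $\ell$ is the saddle envelope of Attouch and Wets~\cite{AW}. The weight $t$ in Lemma~\ref{lem:balance} comes from Brezis's proof of the smoothing effect of gradient flows~\cite[Theorem~3.2]{Bre}. Integrating along trajectories is the classical way to construct Lyapunov functions~\cite{Mas}, and the cross term in Section~\ref{sec:eq} is standard in hypocoercivity~\cite{Vil}. The variable $\zeta^k$ is the randomized form of a change of variables used for PDHG in~\cite{Lat,Fer}.

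\section{Examples}\label{sec:ex}
Unless we say otherwise, all constants in this section refer to the rescaled problem~\eqref{eq:norm}.

\subsection{Linear equality constraints}\label{sec:eq}
Consider $\min\{g(x):Ax=b\}$, where $g$ is $\alpha$-strongly convex with an $L$-Lipschitz gradient. Let $A$ have full row rank and smallest singular value $s$. Translate the saddle point to the origin. Then
\[
F(x,y)=(q+A^\top y,\,-Ax),\qquad\ip qx\ge\max\{\alpha\|x\|^2,\|q\|^2/L\},
\]
where $q=\nabla g(x)-\nabla g(0)$. Let $A^+=A^\top(AA^\top)^{-1}$ and $\xi=\frac12\min\{\alpha,s^2/L\}\le s/2$, and take
\[
\varphi(z)=\tfrac12\|z\|^2+\xi\ip{x}{A^+y}.
\]
Then $0\le\varphi\le d^2$, and
\begin{align*}
\ip{\nabla\varphi(z)}{F(z)}&=\ip qx+\xi\big(\|y\|^2+\ip q{A^+y}-\ip x{A^+Ax}\big)\\
&\ge\ip qx+\xi\Big(\frac{\|y\|^2}2-\frac{\|q\|^2}{2s^2}-\|x\|^2\Big)\ge\frac\xi2\|z\|^2 .
\end{align*}
Hence $\mu_\infty\ge\frac14\min\{\alpha,s^2/L\}$. A rate of this form is known for PDHG~\cite[Proposition~6]{Fer}. Theorem~\ref{thm:mu} gives it for each epoch of SPDHG.

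The experiment in~\cite[Section~7]{AFC} has $g=\frac\alpha2\|x\|^2$ and a square matrix $A$. For invertible $A$ and every $R$, we claim that
\begin{equation}\label{eq:toy}
N_\SP(R)\asymp
\begin{cases}
1+1/(\alpha+s^2),&0\le\alpha\le s,\\
1+\alpha/s^2,&\alpha\ge s.
\end{cases}
\end{equation}
For $\alpha\ge s$, the upper bound is the estimate above with $L=\alpha$. For $\alpha\le s$, the equation $v=F(z)$ implies $\|x\|\le\|v_y\|/s$ and $\|y\|\le(\|v_x\|+\|v_y\|)/s$. So $\eta_\infty^2\le3/s^2$, and $\mu_\infty\ge\max\{\alpha/4,s^2/3\}$.

For the lower bound, the roots of $\lambda^2-\alpha\lambda+s^2=0$ are eigenvalues of the matrix $M$ of Theorem~\ref{thm:quad}. An eigenvector, with $\omega=\operatorname{Im}\lambda$, gives $\nu\le|\lambda|^2+\operatorname{Re}\lambda$. For $\alpha\le s$, this bound equals $s^2+\alpha/2$. For $\alpha\ge s$, one root has $|\lambda|\le2s^2/\alpha$, and then $1+1/\nu\ge1/|\lambda|\ge\alpha/(2s^2)$. This proves~\eqref{eq:toy}.

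Formula~\eqref{eq:toy} explains why too little and too much regularization are both harmful. For small $s$, the best order is $1/s$, attained at $\alpha\asymp s$. On the interval $0\le\alpha\le s$, the subregularity constant stays of order $1/s$, while the halving time runs through the whole range of Remark~\ref{rem:window}.

Passing from PDHG to SPDHG by~\eqref{eq:match} multiplies both $\alpha$ and $s$ by $\rho$. As long as $\rho s\le1$, the speedup is therefore of order $\rho^2$ for $\alpha=0$ and of order $\rho$ for $\alpha=s$.

\subsection{Linear programs}
Let $g$ and $f_i$ be polyhedral, and let $\Z^\star=\{z^\star\}$. We claim that $N_\SP(R)\asymp1+\eta_R^2$ for all small $R$.

Put $p^\star=-A^\top y^\star\in\partial g(x^\star)$. By polyhedrality, $\partial g(x)\subseteq\partial g(x^\star)$ for $x$ near $x^\star$, and $\partial g^*(p)\subseteq\partial g^*(p^\star)$ for $p$ near $p^\star$. If such a pair satisfies $p\in\partial g(x)$, then both $p$ and $p^\star$ are subgradients at both $x$ and $x^\star$. Thus $\ip{p-p^\star}{x-x^\star}=0$. The same argument applies to $f^*$, and the remaining part of $F$ is skew. So there is $R_0>0$ such that
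\[
\ip v{z-z^\star}=0\qquad\text{whenever } v\in F(z),\ \ d(z)\le R_0,\ \ \|v\|\le R_0 .
\]
If $0<|F|(u_0)\le d(u_0)\le R\le R_0$, the flow from $u_0$ therefore stays at constant distance from $z^\star$. The time $d(u_0)^2/|F|(u_0)^2$ is then admissible, which gives $\eta_R^2\le\max\{1,\Theta_R\}$. Together with Remark~\ref{rem:window}, this proves the claim.

The choice~\eqref{eq:match} divides the subregularity constant by $\rho$. Near a unique primal-dual solution of a linear program, we thus have $N_\SP(R)\asymp1+N_\PD(R)/\rho^2$.

\section{Conclusions and open questions}
Up to constants, the halving time of SPDHG is that of the exact proximal point method. In the linear regime it is determined by $\mu_R$, and the gain over PDHG lies between $\rho$ and $\rho^2$. Our results have three limitations.
\begin{itemize}
\item They concern uniform sampling. With very unequal probabilities, the blocks evolve on different time scales, and we do not know the right analogue of~\eqref{eq:mu}.
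\item The constants are large and grow as $\gamma\to1$. The theorems identify the dependence on the problem and on $n$, but do not predict iteration counts.
\item The halving time is a worst case over starting points. It includes transient behavior, and a particular trajectory may converge faster.
\end{itemize}
It would also be useful to estimate $\mu_R$ during a run, in order to choose the balance between $\tau$ and $\sigma_i$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
\begin{proof}
For PP, take $\zeta^k=z^k$, $\hat z^k=z^{k+1}$, $v^k=z^k-z^{k+1}$ and $D_k=\|v^k\|^2$. Then~\eqref{eq:one} and~\eqref{eq:D} are immediate.

For SPDHG, take
\[
\zeta^k=(w,y),\qquad w=x^k-A^\top(y^{k+1}-y^k),\qquad y=y^{k+1}.
\]
Since $y^0=y^1$, we have $\zeta^0=z^0$. By~\eqref{eq:norm}, the next primal iterate is $x:=x^{k+1}=\prox_{hg}(w-hA^\top y)$. Define
\[
\hat y=\prox_{f^*}(y+Ax),\qquad e=(w-x)/h,\qquad b=y-\hat y .
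\]
The optimality conditions of the two proximal steps are $e\in\partial g(x)+A^\top y$ and $b\in\partial f^*(\hat y)-Ax$. Therefore
\[
\hat z^k:=(x,\hat y),\qquad v^k:=(e-A^\top b,\ b)\in F(\hat z^k).
\]
If block $i$ is drawn next, the primal part of $\zeta^{k+1}$ is $x+A_i^\top b_i$. Its dual part is $y$ with block $i$ replaced by $\hat y_i$. Each block has probability $h$, so
\begin{align*}
\E_k\|\zeta_x^{k+1}-u_x\|^2&=\|x-u_x\|^2+2h\ip{A^\top b}{x-u_x}+h\textstyle\sum_i\|A_i^\top b_i\|^2,\\
\|x-u_x\|^2&=\|w-u_x\|^2-2h\ip e{x-u_x}-h^2\|e\|^2,\\
\E_k\|\zeta_y^{k+1}-u_y\|^2&=\|y-u_y\|^2-2h\ip b{\hat y-u_y}-h\|b\|^2 .
\end{align*}
These identities give~\eqref{eq:one} with
\[
D_k=h\|e\|^2+\sum_{i=1}^n\big(\|b_i\|^2-\|A_i^\top b_i\|^2\big)\ge(1-\gamma^2)\big(h\|e\|^2+\|b\|^2\big).
\]
Since $h\|A\|^2\le h\sum_i\|A_i\|^2\le1$, the bounds~\eqref{eq:D} follow from
\[
\|\zeta^k-\hat z^k\|_{\Lambda^{-1}}^2=h\|e\|^2+\|b\|^2,\qquad
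\|v^k\|_\Lambda^2\le2h\|e\|^2+3\|b\|^2,\qquad
\E_k\|z^{k+1}-\zeta^{k+1}\|^2\le h\|b\|^2 .
\]

It remains to prove~\eqref{eq:super} for both methods. In~\eqref{eq:one}, let $u$ be the projection of $\zeta^k$ onto $\Z^\star$. Monotonicity gives $\ip{v^k}{\hat z^k-u}\ge0$, which proves the first inequality. Next, by~\eqref{eq:D} and $\kappa\ge1$,
\[
\E_k\,d(z^{k+1})^2\le2\,\E_k\,d(\zeta^{k+1})^2+2\kappa hD_k\le2\kappa\,d(\zeta^k)^2 .
\]
The second inequality follows because $d(\zeta^k)^2$ is a supermartingale.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}\label{app:quad}
\begin{proof}
If $Mz=0$, then $\ip z{(M+M^\top)z}=0$. As $M+M^\top\succeq0$, it follows that $M^\top z=0$. Hence $\ker M=\ker M^\top$, and $(\ker M)^\perp$ is invariant under $M$. The component of $z-z^\star$ in $\ker M$ affects neither $d$ nor $F$, and is constant along the flow. We may therefore assume that $z^\star=0$ and that $M$ is invertible. Then $d(z)=\|z\|$, $S_t=e^{-tM}$ and $\nu>0$.

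For the lower bound, let $(\omega,z)$ attain $\nu$. The operators $e^{-t(M-\mathrm i\omega I)}$ are contractions, so $\|e^{-t(M-\mathrm i\omega I)}z-z\|\le t\nu$. This implies $\|S_tz\|^2\ge1-2t\nu$.

Write $z=z_1+\mathrm iz_2$ with real $z_1,z_2$. After multiplying $z$ by $\mathrm i$ if necessary, $\|z_1\|^2\ge1/2$. Since $\|S_tz_2\|\le\|z_2\|$,
\[
\|S_tz_1\|^2\ge\|z_1\|^2-2t\nu\ge(1-4t\nu)\|z_1\|^2 .
\]
For $T=0.16/\nu$, we get $\|S_Tz_1\|\ge0.6\|z_1\|$ and $T\|Mz_1\|^2\le0.16\le\|z_1\|^2$. Thus $u_0=rz_1/\|z_1\|$ satisfies~\eqref{eq:adm}.

For the upper bound, let $T$ and $u_0$ satisfy~\eqref{eq:adm}, and let $u(t)=S_tu_0$. On $[0,T]$, we have $0.6r\le\|u\|\le r$ and $\|Mu\|^2\le r^2/T$. Define $p(t)=\sin(\pi t/T)\,u(t)$ on $[0,T]$, and $p=0$ elsewhere. Then $p\in H^1(\mathbb R)$, and $\dot p+Mp=(\pi/T)\cos(\pi t/T)\,u$ on $[0,T]$. Therefore
\[
\|p\|_{L^2}^2\ge0.18\,Tr^2,\qquad\|Mp\|_{L^2}^2\le\frac{r^2}2,\qquad\|\dot p+Mp\|_{L^2}^2\le\frac{\pi^2r^2}{2T}.
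\]
By the definition of $\nu$, the Fourier transform $\hat p$ satisfies, at every frequency $\omega$,
\[
\nu\|\hat p\|^2\le\|M\hat p\|^2+\|\hat p\|\,\|(M+\mathrm i\omega I)\hat p\| .
\]
We integrate in $\omega$ and apply Plancherel's theorem and the Cauchy--Schwarz inequality:
\[
\nu\le\frac{\|Mp\|_{L^2}^2}{\|p\|_{L^2}^2}+\frac{\|\dot p+Mp\|_{L^2}}{\|p\|_{L^2}}\le\frac1{0.36\,T}+\frac\pi{0.6\,T}\le\frac9T .
\]
Hence $\Theta(r)\le9/\nu$. The claim on $H_\SP$ follows from~\eqref{eq:main}.
\end{proof}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Method & Assumption beyond convexity & Bound on the running time\\ \hline
\cite{CERS} & SPDHG, steps using the moduli & $g$ and $f_i^*$ strongly convex & upper\\ \hline
\cite{AFC} & SPDHG & metric subregularity & upper\\ \hline
\cite{Fer} & PDHG & error bound of the smoothed gap & upper\\ \hline
\cite{XL} & restarted stochastic PDHG & growth of the smoothed gap & upper\\ \hline
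This paper & SPDHG (uniform), PDHG, PP & a saddle point exists & two-sided, on each problem\\ \hline
\end{tabular}
\caption{Results on the decay of the distance to the solution set or of the smoothed gap.}\label{tab}
\end{table}

\end{document}
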